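# Sharpening the Sphere Packing Bound for Classical-Quantum Channels at Low Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constant composition sphere packing bound of Dalai and Winter gives the reliability function of a classical-quantum channel above the critical rate, but at low rates it can be loose and even infinite. We prove a converse that is tight on a nonempty interval of low rates for every nontrivial channel with finitely many inputs and finite dimensional outputs. On this interval the reliability function equals a multi-letter quantity, the best exponent of the sum of the pairwise error probabilities. There we deduce a single-letter bound which contains the sphere packing bound as a special case.

We then obtain closed forms. Fix the composition and let $E_0$ be its cutoff rate. When $E_0$ is small, the reliability function is exactly $E_0-R$ on an interval starting at a rate $O(E_0^2\log(1/E_0))$. The interval reaches $E_0/2$ for all pure-state channels, and a constant fraction of $E_0$ for all channels with eigenvalues bounded away from zero. For the qubit trine and tetrahedron channels, the reliability function is $\log 2-R$ on explicit intervals where the sphere packing bound is infinite.

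## I. Introduction

Dalai [2] proved the sphere packing bound of Shannon, Gallager and Berlekamp [1] for classical-quantum channels, and Dalai and Winter [3] obtained it for codes of any prescribed composition. Its subexponential factor was later reduced to a polynomial [4]. Above the critical rate the exponent cannot be improved. Matching achievability results are due to Renes [5] and Li and Yang [6] and, for every composition, to Cheng and Liu [7, Th. 4.3].

The range below the critical rate is listed as open in [6]. The zero-rate limit is understood for channels without zero-error capacity [2], [8], [9]. At positive rates, the umbrella and Elias-type bounds of [2], [3] use the closest pair of codewords. The same is true of converses deduced from minimum distance bounds such as those of [10]. These arguments ignore the exponentially many neighbours of a codeword. For the classical binary symmetric channel, Litsyn [11], Barg and McGregor [12] and Burnashev [13] took the neighbours into account, and [12], [13] found the exact reliability on an interval below the critical rate. That is the earlier work closest to ours. It relies on inclusion and exclusion among sets of output sequences, which is not available for non-commuting states.

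In this paper we show that all pairwise contributions can be added for any classical-quantum channel, provided the error exponent exceeds a threshold $K(P)$. This gives a converse that is tight up to a positive rate $R_K(P)$ (Section III). In that range the sphere packing bound of any auxiliary channel with larger Chernoff distances applies to the given channel (Section IV). Finally, we compute the reliability function on intervals of rates for certain equiangular channels and for weak pure-state or full-rank channels (Section V). We do not determine the reliability function between $R_K(P)$ and the critical rate.

## II. Definitions

A channel $\mathfrak C$ assigns to each symbol $x$ of a finite set $\mathcal X$ a density operator $S_x$ on a finite dimensional space. A word $\boldsymbol x$ of length $n$ produces $\boldsymbol S_{\boldsymbol x}=S_{x_1}\otimes\cdots\otimes S_{x_n}$. A code $\boldsymbol x_1,\dots,\boldsymbol x_M$ has rate $(\log M)/n$, with natural logarithms. Given a decoding measurement $\{\Pi_m\}$, we put $\mathsf P_{\rm e,max}=\max_m(1-\operatorname{Tr}\Pi_m\boldsymbol S_{\boldsymbol x_m})$.

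The reliability function $E(R,P)$ is the supremum of $\limsup -\frac1n\log \mathsf P_{\rm e,max}$ over sequences of constant composition codes whose rates tend to $R$ and whose compositions tend to $P$. Symbols with $P(x)=0$ can be deleted [3, App. A]. We therefore assume that $P$ has full support, and also that the $S_x$ are not all equal. Theorem 1 of [3] states that, for $0<\varepsilon<R$,

$$E(R,P)\le E_{\rm sp}^{\rm cc}(R-\varepsilon,P),\qquad E_{\rm sp}^{\rm cc}(R,P)=\sup_{\rho\ge0}\,[E_0^{\rm cc}(\rho,P)-\rho R],\tag{1}$$

where, with $F$ ranging over density operators,

$$E_0^{\rm cc}(\rho,P)=\min_F\Big[-(1+\rho)\sum_xP(x)\log\operatorname{Tr}S_x^{\frac1{1+\rho}}F^{\frac\rho{1+\rho}}\Big].\tag{2}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Hilbert–Schmidt product and norm, and $\|\cdot\|$ for the operator norm. Let

$$A_x=\sqrt{S_x},\qquad B(x,x')=\langle A_x,A_{x'}\rangle,\qquad d_B=-\log B,$$

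and extend $d_B$ additively to words. The Chernoff distance of two words is

$$d(\boldsymbol x,\boldsymbol x')=-\inf_{0<s<1}\mu(s),\qquad \mu(s)=\log\operatorname{Tr}\boldsymbol S_{\boldsymbol x}^{1-s}\boldsymbol S_{\boldsymbol x'}^{s}.$$

Since $\mu$ is convex and non-positive, $d_B\le d\le 2d_B$. The *union sum* of a code is

$$U=\frac1M\sum_{m\ne m'}e^{-d(\boldsymbol x_m,\boldsymbol x_{m'})}.$$

We define $E_{\rm u}(R,P)$ in the same way as $E(R,P)$, with $U$ in place of $\mathsf P_{\rm e,max}$.

We will need a formula for the cutoff rate $E_0:=E_0^{\rm cc}(1,P)$. Let the numbers $p_x>0$ minimize $\frac12\sum p_xp_{x'}B(x,x')-\sum P(x)\log p_x$, and put

$$T=\sum_xp_xA_x,\qquad v_x=\langle A_x,T\rangle,\qquad \xi_x=A_x/v_x-T .$$

Stationarity gives $p_xv_x=P(x)$, so $\|T\|_2=1$ and $\xi_x\perp T$. For any density operator $F$, the inequalities of Jensen and Cauchy–Schwarz give

$$\sum_x P(x)\log\frac{\langle A_x,\sqrt F\rangle}{v_x}\le\log\langle T,\sqrt F\rangle\le0,$$

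with equality at $F=T^2$. Hence

$$E_0=-2\sum_xP(x)\log v_x>0,\qquad B(x,x')=v_xv_{x'}\big(1+\langle\xi_x,\xi_{x'}\rangle\big).\tag{3}$$

## III. A Low Rate Converse for Constant Composition Codes

Let $r=\{r_x\}$ be positive semidefinite operators on a finite dimensional system $Q$, scaled so that

$$\tau(x,x')=B(x,x')\langle r_x,r_{x'}\rangle$$

is a probability distribution. With $Y$ denoting the channel output, consider the state

$$\omega_{XX'YQ}=\sum_{x,x'}|xx'\rangle\langle xx'|\otimes A_x^{1/2}A_{x'}A_x^{1/2}\otimes r_x^{1/2}r_{x'}r_x^{1/2}.$$

Given $x$ and $x'$, the system $Y$ is in the state $\rho_{xx'}=A_x^{1/2}A_{x'}A_x^{1/2}/B(x,x')$. Define

$$\Psi(r)=\tfrac12\,\mathbb E_\tau\big[d_B(x,x')+D(\rho_{xx'}\|S_x)\big]-I(X';Y|XQ)_\omega ,\tag{4}$$

and note that $I(X';Y|XQ)=H(Y|XQ)-H(Y|XX')$. Let $K(P)$ be the supremum of $\Psi(r)$ over all $r$ for which $\tau$ has marginals $P$, and put

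$$R_K(P)=E_0-K(P).$$

Mutually orthogonal $r_x$ give $\Psi=0$, so $K\ge0$. The family $\sqrt\alpha\,r\oplus\sqrt{1-\alpha}\,r'$ averages both $\tau$ and $\Psi$. Thus $K$ is concave and, being finite, is continuous at $P$.

We can now state the main theorem.

**Theorem 1.** *Every sequence of constant composition codes with compositions tending to $P$ satisfies*

$$\mathsf P_{\rm e,max}\ge e^{-o(n)}\min\{U,\;e^{-nK(P)}\}.\tag{5}$$

*For all $R>0$,*

$$E_0-R\le E_{\rm u}(R,P)\le E(R,P)\le\max\{E_{\rm u}(R,P),K(P)\}.\tag{6}$$

*In particular, $E(R,P)=E_{\rm u}(R,P)$ for $0<R\le R_K(P)$.*

*Proof:* See Appendix A.

The proof writes the union sum as the squared norm of the off-diagonal part of a Gram matrix. If small eigenvalues carry a noticeable share of this norm, no decoder does much better than $U$. Otherwise the matrix is nearly positive and nearly factorizes at each coordinate. Entropy inequalities then bound the error exponent by an average of terms of the form (4).

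The next result shows that the interval in Theorem 1 is never empty.

**Theorem 2.** *We have $R_K(P)>0$. For pure-state channels, $\Psi(r)=\frac12\mathbb E_\tau d_B$ and $R_K(P)>E_0/2$.*

*Proof:* Let $\Omega=A_x^{1/2}A_{x'}A_x^{1/2}$. The Araki–Lieb–Thirring inequality [14] gives $\operatorname{Tr}\Omega^s\le\operatorname{Tr}A_x^sA_{x'}^s$ for $s\ge1$, with equality at $s=1$. Differentiating there,

$$\operatorname{Tr}\Omega\log\Omega\le\operatorname{Tr}A_{x'}A_x\log A_x+\operatorname{Tr}A_xA_{x'}\log A_{x'} .$$

This is equivalent to $D(\rho_{xx'}\|S_x)+D(\rho_{x'x}\|S_{x'})\le2d_B(x,x')$. As $\tau$ is symmetric,

$$\Psi(r)\le\mathbb E_\tau d_B-I(X';Y|XQ).\tag{7}$$

For pure states $\rho_{xx'}=S_x$, and (4) reduces to $\frac12\mathbb E_\tau d_B$. It remains to show that $\sup_r\mathbb E_\tau d_B<E_0$.

Write $\sum_xA_x\otimes r_x=T\otimes\bar r+\Delta$, where $\bar r=\sum v_xr_x$ and $\Delta=\sum v_x\xi_x\otimes r_x$. The two terms are orthogonal and their sum has norm one. By (3) and Jensen's inequality,

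$$\mathbb E_\tau d_B-E_0=\mathbb E_\tau\log\frac{v_xv_{x'}}{B(x,x')}\le\log\|\bar r\|_2^2\le-\|\Delta\|_2^2 .\tag{8}$$

The matrices $[\langle r_x,r_{x'}\rangle]$ are positive semidefinite with diagonal entries at most one. If the supremum were $E_0$, a limit of such matrices would give equality in (8). This forces $v_xv_{x'}=B(x,x')$ on the support of the limiting $\tau$. That support contains the diagonal, since a zero diagonal entry would give a zero row and $P(x)=0$. So all $v_x$ would equal one, contradicting $E_0>0$. ∎

**Remark 3.** For pure states and $\rho\ge1$, the inequality $F^{\rho/(1+\rho)}\le\sqrt F$ gives $E_0^{\rm cc}(\rho,P)\ge(1+\rho)E_0/2$. The bound (1) is thus infinite on all of $(0,E_0/2]$, where the converse in (6) is tight. Moreover, $E_{\rm u}$ and $R_K$ then depend only on $B$. Up to the rate $R_K(P)$, the reliability of a pure-state channel does not depend on the phases of the inner products of its states.

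## IV. Connections with the Sphere Packing and Umbrella Bounds

Because $E_{\rm u}$ only involves distances, it can be bounded through a different channel. For $\gamma\ge1$, let $\Gamma(\gamma)$ be the set of channels $\tilde{\mathfrak C}$ on $\mathcal X$ whose Chernoff distance satisfies $\tilde d\ge d/\gamma$ for all pairs of words of equal composition. A sufficient condition is

$$\operatorname{Tr}\tilde S_x^{1-s}\tilde S_{x'}^s\le(\operatorname{Tr}S_x^{1-s}S_{x'}^s)^{1/\gamma}\qquad\text{for all }x,x'\text{ and }0<s<1 .$$

**Theorem 4.** *For $\gamma\ge1$, $\tilde{\mathfrak C}\in\Gamma(\gamma)$ and $0<R'<R\le R_K(P)$,*

$$E(R,P)\le\gamma\big[E_{\rm sp}^{\rm cc}(\tilde{\mathfrak C},R',P)+R'\big]-R .\tag{9}$$

*For $R>R_K(P)$, the bound holds with the right side replaced by its maximum with $K(P)$.*

*Proof:* The quantity $U/(M-1)$ is the average of $e^{-d}$ over pairs of distinct messages. A random subcode has the same average in expectation, so $E_{\rm u}(R,P)+R$ is non-increasing in $R$. By Jensen's inequality, the average of $e^{-\tilde d}$ is at most the average of $e^{-d}$ raised to the power $1/\gamma$. For $R'<R''<R$ we obtain

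$$E_{\rm u}(R,P)+R\le\gamma\big[E_{\rm u}(\tilde{\mathfrak C},R'',P)+R''\big]\le\gamma\big[E_{\rm sp}^{\rm cc}(\tilde{\mathfrak C},R',P)+R''\big].$$

The last step uses (6) and (1) for $\tilde{\mathfrak C}$. Now let $R''\downarrow R'$ and apply Theorem 1 to $\mathfrak C$. ∎

On $(0,R_K(P)]$, the choice $\gamma=1$, $\tilde{\mathfrak C}=\mathfrak C$, $R'=R-\varepsilon$ returns (1). The use of auxiliary channels comes from [2], [3]. For pure states, the unconditioned umbrella bound of [3, Sec. V-B] is $\gamma[E_{\rm sp}^{\rm cc}(\tilde{\mathfrak C},R-\varepsilon,P)+R]$, and (9) lowers it by at least $R$.

## V. Exact Values of the Reliability Function

The results of this section combine Theorem 1 with the following estimate. For $q=2$ it is a consequence of known bounds on distance distributions [11], [12]. Let $h$ be the binary entropy. For $q\ge2$ and $0<b<1$, put

$$\beta=\frac{(q-1)(1-\sqrt b)^2}{q\,(1+(q-1)b)},\qquad R_q(b)=h(\beta)+\beta\log(q-1).$$

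**Lemma 5.** *Fix $R>R_q(b)$. Any $M\ge e^{nR}$ words of length $n$ over $q$ letters, with repetitions allowed, have Hamming distances satisfying*

$$\sum_{m\ne m'}b^{d_H(m,m')}\ge M^2\Big(\frac{1+(q-1)b}{q}\Big)^ne^{-o(n)},$$

*where the $o(n)$ term does not depend on the words.*

*Proof:* See Appendix B.

### A. Equiangular States

**Theorem 6.** *Consider $q$ pure states with $|\langle\psi_x|\psi_{x'}\rangle|^2=b\in(0,1)$ for $x\ne x'$, and let $P$ be uniform. Put $\nu=\frac{(q-1)b}{1+(q-1)b}$. Then $E_0=\log\frac q{1+(q-1)b}$, and*

$$E(R,P)=E_0-R\qquad\text{whenever}\qquad R_q(b)<R\le E_0-\frac\nu2\log\frac1b .$$

*At these rates no other composition has a larger exponent.*

*Proof:* The value of $E_0$ follows from (3). By Cauchy–Schwarz, $\sum_{x\ne x'}\langle r_x,r_{x'}\rangle\le(q-1)\sum_x\|r_x\|_2^2$. Hence $\tau(X\ne X')\le\nu$, and Theorem 2 gives $K\le\frac\nu2\log\frac1b$. Since $e^{-d}=b^{d_H}$, Lemma 5 gives $E_{\rm u}\le\log\frac q{1+(q-1)b}-R$. Both bounds hold for every composition, and (6) concludes the proof. ∎

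Two qubit channels serve as examples. Rates are in nats, and the intervals are rounded inwards.

| Channel | $q$ | $b$ | $E(R,P)=\log2-R$ for |
|---|---|---|---|
| trine | 3 | 1/4 | $0.426\le R\le0.462$ |
| tetrahedron | 4 | 1/3 | $0.320\le R\le0.418$ |

In both cases the average state is $\mathbb 1/2$. Jensen's inequality in (2) then gives $E_0^{\rm cc}(\rho,P)\ge\rho\log2$, so (1) is infinite at all rates below $\log 2$.

### B. Arbitrary Pure States

Call a channel *reversible* if $d=d_B$ for words of equal composition. Pure-state channels are reversible because $\mu$ is constant. Binary-input channels are reversible because $\mu(s)=\mu(1-s)$ for such words.

**Theorem 7.** *Let the channel be reversible, and suppose that $t:=\sum_x(v_x^{-2}-1)<1$. Then*

$$E(R,P)=E_0-R\qquad\text{whenever}\qquad h\Big(\frac{1-\sqrt{1-t^2}}2\Big)<R\le R_K(P).$$

*Proof:* We map the code to a random binary code. Let $\xi_x(j)$ be the coordinates of $\xi_x$ in an orthonormal basis of Hermitian operators. By (3), $t=\sum_x\|\xi_x\|_2^2$, so $\pi_j=\sum_x\xi_x(j)^2/t$ is a distribution. For $\pi_j>0$, put

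$$f_j(x)=\xi_x(j)/\sqrt{t\pi_j}\in[-1,1].$$

Draw $j_1,\dots,j_n$ independently from $\pi$. Given these, draw independent signs $a_{m,i}=\pm1$ with means $f_{j_i}(x_{m,i})$. For $m\ne m'$, equation (3) gives

$$\mathbb E\prod_i(1+t\,a_{m,i}a_{m',i})=\prod_i\big(1+\langle\xi_{x_{m,i}},\xi_{x_{m',i}}\rangle\big)=e^{nE_0+o(n)}\,e^{-d_B(\boldsymbol x_m,\boldsymbol x_{m'})}.$$

For $b=\frac{1-t}{1+t}$, the lower end of the stated interval is $R_2(b)$. By Lemma 5, every outcome therefore satisfies

$$\sum_{m\ne m'}\prod_i(1+t\,a_{m,i}a_{m',i})\ge M^2e^{-o(n)}.\tag{10}$$

Taking expectations gives $E_{\rm u}(R,P)\le E_0-R$, and Theorem 1 applies. ∎

Consider now pure-state channels with $P$ fixed and $E_0\to0$, such as any finite constellation of coherent states at low energy. Then $t=O(E_0)$, and Theorem 7 covers all rates from $O(E_0^2\log(1/E_0))$ to $E_0/2$.

This is almost the whole range below the critical rate. To see it, evaluate the bracket in (2) at $F=T^2$. The result is a concave function of $\rho$, with value $E_0$ and slope $\frac12(E_0+H(T^2))$ at $\rho=1$. At rates above this slope only $\rho\le1$ matters in (1), and the bound is tight by [7]. Since $\operatorname{Tr}T^2=1$ and $\operatorname{Tr}T=1+O(E_0)$, all eigenvalues of $T$ but one are $O(E_0)$. Hence $H(T^2)=O(E_0^2\log(1/E_0))$. The reliability function is thus known in single-letter form outside two intervals of total length $O(E_0^2\log(1/E_0))$.

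### C. Arbitrary Full-Rank States

Mixed states need not be reversible, and Theorem 2 does not say how large $R_K$ is for them. Both difficulties can be overcome for weak signals.

**Theorem 8.** *Given $P$ and $\lambda>0$, there are constants $c,C,e_0>0$ with the following property. Every channel with $S_x\ge\lambda\mathbb 1$ for all $x$ and with $E_0\le e_0$ satisfies*

$$E(R,P)=E_0-R<E_{\rm sp}^{\rm cc}(R,P)\qquad\text{for}\qquad CE_0^2\log\frac1{E_0}\le R\le cE_0 .$$

*Proof:* See Appendix C.

No symmetry or commutation is assumed. For classical very noisy channels, the bounds of [1] give this value to leading order as the signal vanishes. In Theorem 8 the equality is exact for each fixed channel.

## Appendix A: Proof of Theorem 1

Write $S_x=\sum_yW(y|x)|x,y\rangle\langle x,y|$ in an orthonormal eigenbasis, and extend the notation to words. Following Nussbaum and Szkoła [15], put

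$$w(m,m')=\sum_{\boldsymbol y,\boldsymbol y'}\min\{W,W'\}\,|\langle\boldsymbol x_m,\boldsymbol y|\boldsymbol x_{m'},\boldsymbol y'\rangle|^2,$$

where $W=W(\boldsymbol y|\boldsymbol x_m)$ and $W'=W(\boldsymbol y'|\boldsymbol x_{m'})$. Uniformly over pairs,

$$e^{-d-O(\sqrt n)}\le w\le e^{-d}.\tag{11}$$

The upper bound is immediate. For the lower bound we tilt as in [1], assuming $d<\infty$. Let $s$ minimize the continuous extension of $\mu$ to $[0,1]$. Consider the product law proportional to $W^{1-s}W'^s|\langle\cdot|\cdot\rangle|^2$ on the set $WW'>0$. Under it, $L=\log(W'/W)$ has variance $O(n)$ and mean $\mu'(s)$, and $s\mu'(s)\le0\le(1-s)\mu'(s)$. Hence $\min\{W,W'\}\ge W^{1-s}W'^se^{-|L-\mathbb EL|}$, and Jensen's inequality gives (11).

### The lower bounds in (6)

The identity $\sum_{\boldsymbol x,\boldsymbol x'}\prod_ip_{x_i}p_{x_i'}B(x_i,x_i')=1$ shows that the average of $e^{-d_B}$ over pairs of words of composition $P+o(1)$ is at most $e^{-nE_0+o(n)}$. Random codewords thus give $E_{\rm u}\ge E_0-R$.

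The inequality $E\ge E_{\rm u}$ follows from a pairwise union bound. Such bounds are proved in [16], [17], and we include a short argument. Let $\mathcal G$ be the Gram matrix of the nonzero vectors $\sqrt W|\boldsymbol x_m,\boldsymbol y\rangle$, and let $\mathcal D$ be diagonal with entries $\sqrt W$. The error probabilities of the square root measurement add up to the squared norm of the blocks $m\ne m'$ of $\sqrt{\mathcal G}$. This is at most $\|\sqrt{\mathcal G}-\mathcal D\|_2^2$.

Let the Hermitian matrix $\mathcal Y$ solve $\mathcal{DY}+\mathcal{YD}=\mathcal G-\mathcal D^2$. Entrywise, $\|\mathcal Y\|_2^2\le\sum_{m\ne m'}w(m,m')\le MU$. Since $(\mathcal D+\mathcal Y)^2-\mathcal G=\mathcal Y^2$, the Powers–Størmer inequality $\|\sqrt A-\sqrt{A'}\|_2^2\le\|A-A'\|_1$ gives

$$\big\||\mathcal D+\mathcal Y|-\sqrt{\mathcal G}\big\|_2\le\|\mathcal Y\|_2 .$$

Also $\||\mathcal D+\mathcal Y|-\mathcal D\|_2\le\|\mathcal Y\|_2$, because the absolute value is a Hilbert–Schmidt contraction on Hermitian matrices. The average error probability is therefore at most $4U$. Discarding the worse half of the codewords gives $E\ge E_{\rm u}$.

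### The converse

It remains to prove (5). We may assume $U>0$. We may also assume that the codewords are distinct, as otherwise $\mathsf P_{\rm e,max}\ge1/2$. Thus $\log M=O(n)$.

*Step 1: a Gram matrix.* Let $\eta(\ell)=\frac12(\sqrt{\ell^2+n}-\sqrt n)$. For a real number $u$, put

$$\ell=\log W(\boldsymbol y|\boldsymbol x_m)-u,\qquad \phi_{m,\boldsymbol y}=W(\boldsymbol y|\boldsymbol x_m)^{1/4}e^{-\eta(\ell)/2}\,|\boldsymbol x_m,\boldsymbol y\rangle,$$

with $\phi_{m,\boldsymbol y}=0$ when $W=0$. Let $\theta=e^{(u+\sqrt n)/2}$. From $|\ell|-\sqrt n\le2\eta(\ell)\le|\ell|$ we get

$$\|\phi\|^2\le\theta,\qquad\theta\|\phi\|^2\le e^{\sqrt n}\,W,\qquad \|\phi\|^2\ge e^{u/2}\ \text{ if }\ell\ge0.\tag{12}$$

For a nonempty subcode, let $Z$ be the sum of $|\langle\phi_{m,\boldsymbol y}|\phi_{m',\boldsymbol y'}\rangle|^2$ over its messages $m\ne m'$ and all $\boldsymbol y,\boldsymbol y'$. Choose the subcode and $u$ so as to maximize the ratio of $Z$ to the size of the subcode. All finite values of $\log W$ lie in an interval $[-O(n),0]$, so the maximum is attained with $u$ in this interval.

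By (12), each term of $w(m,m')$ is at most $e$ times the corresponding term of $Z$ for $u=\lfloor\log\min\{W,W'\}\rfloor$. There are $O(n)$ such values of $u$. From now on $M$ is the size of the chosen subcode, while $U$ and $\mathsf P_{\rm e,max}$ refer to the original code. By (11),

$$Z/M\ge e^{-O(\sqrt n)}U.\tag{13}$$

Let $G$ be the Gram matrix of the $\phi_{m,\boldsymbol y}$. For any matrix $X$, let $X^\circ$ be obtained by setting the blocks $m=m'$ to zero. Put $N=G^\circ$. Then $\|N\|_2^2=Z$. Vectors with the same $m$ are orthogonal, so $0\le G-N\le\theta$.

*Step 2: the decoder.* Summing over the eigenvalues $\lambda$ of $N$, define $\Theta=\sum\min\{\lambda^2,\theta|\lambda|\}$. We claim that

$$\Theta\le8Me^{\sqrt n}\,\mathsf P_{\rm e,max}.\tag{14}$$

After an isometric embedding, the $\Pi_m$ are mutually orthogonal projectors. Let $V_0$ have columns $\Pi_m\phi_{m,\boldsymbol y}$, and let $V_1$ have columns $(\mathbb 1-\Pi_m)\phi_{m,\boldsymbol y}$. The matrix $V_0^*V_0$ is block diagonal, so

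$$N=(V_0^*V_1+V_1^*V_0+V_1^*V_1)^\circ .$$

By (12), $\|V_0\|^2\le\theta$ and $a^2:=\theta\|V_1\|_2^2\le Me^{\sqrt n}\mathsf P_{\rm e,max}$. Let $X$ be $N$ with its eigenvalues clipped to $[-\theta,\theta]$. Then $\|X^\circ\|_2^2\le\Theta$ and $\|X^\circ\|\le2\theta$. Hence $\Theta=\operatorname{Tr}XN\le2a\sqrt\Theta+2a^2$, which implies (14).

If $\Theta\ge Z/n^2$, then (13) and (14) prove (5). We assume from here on that $\Theta<Z/n^2$. Let $N_+$ be the part of $N$ with eigenvalues above $\theta$. Since $N\ge-\theta$,

$$\|N-N_+\|_2\le\frac{\sqrt Z}n,\qquad\operatorname{rank}N_+\le\frac{Z}{n^2\theta^2},\qquad G\le2\theta+N_+ .\tag{15}$$

*Step 3: concentration.* The numbers $|N(m,\boldsymbol y;m',\boldsymbol y')|^2/Z$ form a symmetric probability law on pairs of indices. For any projector $J$, positivity of $N_+$ gives

$$\|JN_+\|_2^2=\langle N_+^{1/2}JN_+^{1/2},N_+\rangle\le\|JN_+J\|_2\,\|N_+\|_2 .$$

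By (15), this has the following consequence. If the probability that both indices lie in a given set is $o(1)$, so is the probability that the first one does. We use this twice.

First, at most $M/n$ messages have probability above $n/M$. By the choice of the subcode, both messages are of this kind with probability at most $1/n$. Hence the random first message $\mathsf M$ satisfies

$$H(\mathsf M)\ge\log M-o(n).\tag{16}$$

Second, let $\ell_0=n^{1/3}$. By convexity, $\eta(\ell)\ge\eta(\ell-\ell_0)+\eta(\ell_0)$ for $\ell\ge\ell_0$. Comparing $u$ with $u+\ell_0$, we see that both indices have $\ell>\ell_0$ with probability at most $e^{-2\eta(\ell_0)}=o(1)$. The same holds for $\ell<-\ell_0$. As $|\ell|=O(n)$ always,

$$\Pr[|\ell|>\ell_0]=o(1),\qquad\mathbb E|\ell|=o(n).\tag{17}$$

*Step 4: factorization at one coordinate.* Fix $i$. The estimates that follow are uniform in $i$. Define vectors $\phi^{(i)}_{m,\boldsymbol y_{-i}}$ as in Step 1, with the same $u$ and $\eta$ but with coordinate $i$ deleted. Replace by zero those whose own value of $|\ell|$ exceeds $2\ell_0$. Deleting a coordinate changes a finite $\ell$ by $O(1)$, and $|\eta'(\ell)|\le|\ell|/(2\sqrt n)$. On the retained indices, therefore,

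$$\phi_{m,\boldsymbol y}=(1+O(n^{-1/6}))\,W(y_i|x_{m,i})^{1/4}|x_{m,i},y_i\rangle\otimes\phi^{(i)}_{m,\boldsymbol y_{-i}} .\tag{18}$$

Let $G_i$ be the Gram matrix of the $\phi^{(i)}$, and let $g$ be that of the vectors $W(y|x)^{1/4}|x,y\rangle$. For a matrix $X$ indexed like $G_i$, put

$$\Lambda(X)(m,\boldsymbol y;m',\boldsymbol y')=g(x_{m,i},y_i;x_{m',i},y_i')\,X(m,\boldsymbol y_{-i};m',\boldsymbol y'_{-i}).$$

This is a principal submatrix of $g\otimes X$. Thus $\Lambda$ increases rank and operator norm by at most a constant factor. By (17) and (18), $\|N-\Lambda(G_i^\circ)\|_2=o(\sqrt Z)$.

We now replace $G_i^\circ$ by a positive matrix. Let $J_x$ project on the indices with $x_{m,i}=x$. Fix one $y_i$ with $W(y_i|x)>0$ in (18). This shows that $J_xG_iJ_x$ is a principal submatrix of $G$, multiplied on both sides by a bounded diagonal matrix. We also have $G_i\le|\mathcal X|\sum_xJ_xG_iJ_x$. By (15), there is then a constant $c_1$ such that $G_i$ has at most $|\mathcal X|\operatorname{rank}N_+$ eigenvalues above $c_1\theta$. Let $\Gamma_i\ge0$ be the corresponding part of $G_i$.

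The matrix $X=\Lambda(G_i^\circ-\Gamma_i)$ has operator norm $O(\theta)$. In Hilbert–Schmidt norm it lies within $o(\sqrt Z)$ of $N_+-\Lambda(\Gamma_i)$, whose rank is $O(Z/(n\theta)^2)$. If $J$ projects on the range of the latter matrix, then $\|JX\|_2=O(\sqrt Z/n)$ and $\|(\mathbb 1-J)X\|_2=o(\sqrt Z)$. We conclude that

$$\|N-\Lambda(\Gamma_i)\|_2=o(\sqrt Z).\tag{19}$$

Define $r^{(i)}_x=\Gamma_i^{1/2}J_x\Gamma_i^{1/2}/\|\Lambda(\Gamma_i)\|_2$. This family is normalized as in Section III. Call its distribution $\tau_i$ and its state $\omega_i$. By (19), $\tau_i$ is within $o(1)$ of the law of $(x_{m,i},x_{m',i})$. The average over $i$ of the marginals of $\tau_i$ therefore tends to $P$. Concavity and continuity of $K$ give

$$\sum_i\Psi(r^{(i)})\le nK(P)+o(n).\tag{20}$$

*Step 5: entropies.* Regard the entries of $N/\sqrt Z$ as the amplitudes of a pure state on registers $\mathsf M\boldsymbol Y\,\mathsf M'\boldsymbol Y'$. Its entanglement entropy is $\Sigma=H(N^2/Z)$. The other entropies of these registers are taken after measuring $\mathsf M$ and $\mathsf M'$.

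We have $\Theta\ge\theta\operatorname{Tr}N_+$. The Rényi entropy of order $1/2$ of $N_+^2/\|N_+\|_2^2$ is at least its von Neumann entropy. The latter is $\Sigma-o(n)$, by (15) and because the dimension is $e^{O(n)}$. Therefore

$$2\log\Theta\ge u+\log Z+\Sigma-o(n).\tag{21}$$

To bound $\Sigma$ we use the argument of Schumacher, Westmoreland and Wootters [18]. Measuring $\mathsf M$ prepares an ensemble on $\mathsf M'\boldsymbol Y'$ with Holevo information $\Sigma-H(\boldsymbol Y|\mathsf M)$. Measuring $\mathsf M'$ cannot increase this quantity, and turns it into

$$I(\mathsf M;\mathsf M')+H(\boldsymbol Y'|\mathsf M')-H(\boldsymbol Y'|\mathsf M\mathsf M').$$

Since $N$ is Hermitian, primed and unprimed registers can be exchanged. Hence

$$\Sigma\ge I(\mathsf M;\mathsf M')+2H(\boldsymbol Y|\mathsf M)-H(\boldsymbol Y|\mathsf M\mathsf M').$$

Strong subadditivity, used as in Han's inequality [19], gives

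$$H(\boldsymbol Y|\mathsf M)\ge\sum_iH(Y_i|\mathsf M\boldsymbol Y_{-i}),\qquad H(\boldsymbol Y|\mathsf M\mathsf M')\le\sum_iH(Y_i|\mathsf M\mathsf M').$$

Conditional entropy is uniformly continuous in trace distance, with a modulus independent of the conditioning system [20]. By (19), the $i$-th terms can thus be computed up to $o(1)$ in the state defined by $\Lambda(\Gamma_i)$.

In that state, given the two messages, $Y_i$ is in the state $\rho_{xx'}$ written in the basis $|x,y\rangle$. So $H(Y_i|\mathsf M\mathsf M')=H(Y|XX')_{\omega_i}$. Next, suppose that only $x=x_{m,i}$ is measured, rather than all of $\mathsf M$. The reduced state of $Y_i\,\mathsf M\boldsymbol Y_{-i}$ then has blocks

$$\|\Lambda(\Gamma_i)\|_2^{-2}\sum_{x'}A_x^{1/2}A_{x'}A_x^{1/2}\otimes J_x\Gamma_iJ_{x'}\Gamma_iJ_x .$$

By the polar decomposition of $J_x\Gamma_i^{1/2}$, these are the blocks of $(\omega_i)_{XYQ}$, up to isometries on $Q$ controlled by $x$. Measuring the rest of $\mathsf M$ can only increase the conditional entropy of $Y_i$. It follows that

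$$\Sigma\ge I(\mathsf M;\mathsf M')+\sum_i\big[2H(Y|XQ)-H(Y|XX')\big]_{\omega_i}-o(n).\tag{22}$$

For $\log Z$ we return to the classical law of Step 3. By its definition,

$$\log Z=H(\mathsf M\mathsf M')+H(\boldsymbol y,\boldsymbol y'|\mathsf M\mathsf M')+\sum_i\mathbb E\log|g(x_{m,i},y_i;x_{m',i},y_i')|^2-2\,\mathbb E\eta(\ell).$$

The last term is $o(n)$ by (17). The second is at least the sum over $i$ of the entropy of $(y_i,y_i')$ given all other variables. Under the law defined by $\Lambda(\Gamma_i)$, this conditional distribution is $|g|^2/B(x,x')$. Both laws are supported where $g\neq0$, and $\log|g|$ is bounded there. So (19) gives

$$\log Z\ge H(\mathsf M\mathsf M')-\sum_i\mathbb E_{\tau_i}d_B-o(n).\tag{23}$$

In the same way, (17) and (19) give

$$u=\mathbb E\log W(\boldsymbol y|\boldsymbol x_m)+o(n)=\sum_i\mathbb E_{\tau_i}\operatorname{Tr}\rho_{xx'}\log S_x+o(n).\tag{24}$$

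Insert (22)–(24) in (21), and use $I(\mathsf M;\mathsf M')+H(\mathsf M\mathsf M')=2H(\mathsf M)$. By the definition (4),

$$\log\Theta\ge H(\mathsf M)-\sum_i\Psi(r^{(i)})-o(n).$$

With (14), (16) and (20), this gives $\mathsf P_{\rm e,max}\ge e^{-nK(P)-o(n)}$ and proves (5). ∎

## Appendix B: Proof of Lemma 5

We use the polynomial of [21] in the spectral form of [22]. Define the Krawtchouk polynomials by

$$\sum_j\mathsf K_j(w)z^j=(1+(q-1)z)^{n-w}(1-z)^w .$$

Put $n_j=\mathsf K_j(0)=\binom nj(q-1)^j$ and $k_j=\mathsf K_j/\sqrt{n_j}$. We use the following standard facts [23]:

- The $k_j$ are orthonormal for the weights $n_w/q^n$.
- Their products have non-negative expansions in the $k_j$.
- $\sum_{m,m'}k_j(d_H(m,m'))\ge0$ for any list of words.
- With $\mathsf K_1(w)=n(q-1)-qw$ and $\alpha_j=\sqrt{(q-1)(j+1)(n-j)}$, we have $\mathsf K_1k_j=\alpha_jk_{j+1}+(q-2)jk_j+\alpha_{j-1}k_{j-1}$.

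Let $\zeta=\frac{1-\sqrt b}{1+(q-1)\sqrt b}$ and $\kappa=1+(q-1)\zeta^2$, and let $\nu$ be as in Theorem 6. Direct calculation gives

$$\sqrt b=\frac{1-\zeta}{1+(q-1)\zeta},\qquad\beta=\frac{(q-1)\zeta^2}\kappa,\qquad D:=\frac{(1+(q-1)\zeta)^2}\kappa=\frac q{1+(q-1)b}.$$

Restrict the tridiagonal matrix of the recurrence to a set $I$ of $\lfloor\sqrt n\rfloor$ consecutive indices starting at $\lfloor\beta n\rfloor$. Let $(c_j)$ be its positive unit eigenvector, with eigenvalue $\lambda$. The row sums and the Rayleigh quotient of a constant vector show that

$$\lambda/n\to2\sqrt{(q-1)\beta(1-\beta)}+(q-2)\beta=q-1-q\nu .$$

Put $f=\sum_{j\in I}c_jk_j$ and $\Phi=(\mathsf K_1-\lambda+1)f^2$. The function $(\mathsf K_1-\lambda)f$ is a non-negative combination of the two $k_j$ adjacent to $I$. So $\Phi$ has non-negative coefficients and constant coefficient one. Consequently

$$\sum_{m\ne m'}\Phi(d_H(m,m'))\ge M^2-M\Phi(0)\ge M^2/2\tag{25}$$

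for large $n$, because $\Phi(0)\le O(n)\sum_{j\in I}n_j=e^{nR_q(b)+o(n)}$.

We have $\Phi(w)\le0$ unless $w\le\nu n+o(n)$. For such $w$ and $z=\zeta e^{i\vartheta}$, the inequality $\log x\le x-1$ gives

$$\log\frac{|1+(q-1)z|^{2(n-w)}|1-z|^{2w}}{(1+(q-1)\zeta)^{2n}\,b^w}\le\frac{2\zeta(1-\cos\vartheta)}{(1-\zeta)^2}\big[w-(q-1)b(n-w)\big]\le o(n).$$

For $j\in I$, Stirling's formula gives $n_j\zeta^{2j}=\kappa^ne^{o(n)}$. Cauchy's estimate on the circle $|z|=\zeta$ then yields $k_j(w)^2\le D^nb^we^{o(n)}$. Thus $\Phi(w)\le D^nb^we^{o(n)}$ for all $0\le w\le n$, and (25) proves the lemma. ∎

## Appendix C: Proof of Theorem 8

Put $\delta=\sqrt{E_0}$ and assume that it is small. All constants depend only on $P$ and $\lambda$, and $c,C$ may change from line to line. The output dimension is at most $1/\lambda$. By (3),

$$1-v_x=O(\delta^2),\qquad\|\xi_x\|_2,\ \|A_x-T\|_2=O(\delta),\qquad\sum_xP(x)\|\xi_x\|_2^2\ge\delta^2 .$$

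For two sufficiently close states $S,S'\ge\frac\lambda2\mathbb 1$, the function $\mu(s)=\log\operatorname{Tr}S^{1-s}S'^s$ satisfies

$$\mu''(s)\ge c\,|\mu(1/2)|,\qquad0\le s\le1.\tag{26}$$

Indeed, $\mu''$ is the variance of the variable $L$ used for (11). The second moment of $L$ is comparable to $\|\sqrt S-\sqrt{S'}\|_2^2$, hence to $|\mu(1/2)|$. Its mean $\mu'(s)$ is $O(|\mu(1/2)|)$, because $\mu(0)=\mu(1)=0$. The squared mean is thus negligible.

*Step 1: $R_K\ge c\delta^2$.* Fix $r$, and let $\rho_x=A_x^{1/2}TA_x^{1/2}/v_x$. Then

$$\rho_{xx'}-\rho_x=A_x^{1/2}\big(A_{x'}/B(x,x')-T/v_x\big)A_x^{1/2}.$$

The middle factor has component $v_{x'}\xi_{x'}/B(x,x')$ orthogonal to $T$. Hence $c\|\xi_{x'}\|_2\le\|\rho_{xx'}-\rho_x\|_2\le C\delta$.

Write $\omega$ for $\omega_{XYQ}$. Let $\omega^0$ be obtained from it by discarding $Y$ and preparing $\rho_x$ in its place. Then

$$I(X';Y|XQ)=\mathbb E_\tau D(\rho_{xx'}\|\rho_x)-D(\omega\|\omega^0).$$

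The first term is at least $c\delta^2$ by Pinsker's inequality. For the second, we have $e^{-C\delta}\omega^0\le\omega\le e^{C\delta}\omega^0$. Operator monotonicity of the logarithm gives

$$D(\omega\|\omega^0)\le\operatorname{Tr}(\omega-\omega^0)(\log\omega-\log\omega^0)\le C\delta\,\|\omega-\omega^0\|_1 .$$

Let $O_x=A_x\otimes r_x$, so that $\|O_x\|_2\le1$. With the notation of (8), the $x$-block of $\omega$ is $O_x^{1/2}(T\otimes\bar r+\Delta)O_x^{1/2}$. The part coming from $T\otimes\bar r$ already has the form $\rho_x\otimes(\cdot)$. The other part has trace norm at most $\|\Delta\|_2$, by Hölder's inequality. So $\|\omega-\omega^0\|_1\le2|\mathcal X|\|\Delta\|_2$. Now (7) and (8) give

$$\Psi(r)\le E_0-\|\Delta\|_2^2-\max\{0,\;c\delta^2-C\delta\|\Delta\|_2\}\le E_0-c'\delta^2$$

for a constant $c'>0$.

*Step 2: the asymmetry of a pair.* Let $\mu_{xx'}$ be the function $\mu$ for two symbols, and put $L_x=2A_x\log A_x$. Then

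$$\mu'_{xx'}(1/2)=\frac{\langle A_x,L_{x'}\rangle-\langle L_x,A_{x'}\rangle}{B(x,x')}.$$

Let $\mathcal L$ be the derivative of $A\mapsto2A\log A$ at $T$. It is a self-adjoint map, and $\mathcal L(T)=2T\log T+2T$. By Taylor's formula,

$$L_x=\mathcal L(A_x)-2\langle T,A_x\rangle T+O(\delta^2).$$

The two explicit terms are a self-adjoint linear map applied to $A_x$, so they cancel in $\mu_{xx'}'(1/2)$. Write the remainder as $\kappa_xA_x+v_xz_x$, with $\kappa_x$ real, $z_x\perp T$ and $\|z_x\|_2=O(\delta^2)$. We obtain

$$\mu'_{xx'}(1/2)=\kappa_{x'}-\kappa_x+\frac{\langle\xi_x,z_{x'}\rangle-\langle z_x,\xi_{x'}\rangle}{1+\langle\xi_x,\xi_{x'}\rangle}.\tag{27}$$

*Step 3: the union sum.* Take $R\le\min\{R_K,E_0/2\}$. If two codewords have $d_B<n\delta^2/4$, then they have $d<nE_0/2$. The two-codeword bound $\mathsf P_{\rm e,max}\ge w(m,m')/4$ of [15] and (11) then give $\mathsf P_{\rm e,max}\ge e^{-n(E_0-R)-o(n)}$. We may therefore assume that $d_B\ge n\delta^2/4$ for all pairs.

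Use the random signs from the proof of Theorem 7, now with $\pi$ uniform on the whole basis and $t=C_1\delta^2<1$. The constant $C_1$ is taken large enough that $|f_j(x)|\le1/2$. The rate required for (10) is $O(\delta^4\log(1/\delta))$.

Call $m$ *typical* if, for all $x$ and $j$, the sum of $a_{m,i}-f_j(x)$ over the positions with $(x_{m,i},j_i)=(x,j)$ has absolute value at most $n^{2/3}$. Each message is typical with probability $1-o(1)$, by Chebyshev's inequality. Hence, with probability at least $1/2$, at least half of the messages are typical. Applying (10) to them gives

$$\sum_{m\ne m'}e_{mm'}\ge M^2e^{-o(n)},\qquad e_{mm'}:=\mathbb E\Big[\mathbf 1\{m,m'\text{ typical}\}\prod_i(1+t\,a_{m,i}a_{m',i})\Big].\tag{28}$$

Fix a pair and a number $|\sigma|\le1/2$. Put

$$\epsilon_j(x)=\frac{\sigma z_x(j)}{\sqrt{t\pi_j}\,(1-f_j(x)^2)}=O(|\sigma|\delta^2/\sqrt t).$$

At position $i$, insert in the expectation the positive factor $1-\epsilon_j(x)(a_{m,i}-f_j(x))$, where $(x,j)=(x_{m,i},j_i)$. Insert also the corresponding factor for $m'$, with the opposite sign of $\epsilon$. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. On the typical event, the product of the inserted factors is thus at least $\exp(-Cn\sigma^2\delta^4/t-o(n))$. Each factor has mean one, and its effect is to replace $\xi_x$ by $\xi_x\mp\sigma z_x$ in the mean of the sign. Dropping the indicator, we find

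$$e_{mm'}\le e^{Cn\sigma^2\delta^4/t+o(n)}\prod_i\big(1+\langle\xi_{x_{m,i}}-\sigma z_{x_{m,i}},\ \xi_{x_{m',i}}+\sigma z_{x_{m',i}}\rangle\big).$$

Now use (3), (27) and $\log(1+y)\le y$. The terms $\kappa_x$ cancel because the two words have the same composition. With $\mu$ referring to these words,

$$\log e_{mm'}\le nE_0+\mu(1/2)+\sigma\mu'(1/2)+\frac{C}{C_1}n\sigma^2\delta^2+o(n),$$

where $C$ does not depend on $C_1$. On the other hand, (26) and $d_B\ge n\delta^2/4$ give

$$\mu(1/2+\sigma)\ge\mu(1/2)+\sigma\mu'(1/2)+cn\sigma^2\delta^2 .$$

Choose $C_1\ge C/c$ and optimize over $\sigma$. This gives $e_{mm'}\le e^{nE_0-d(\boldsymbol x_m,\boldsymbol x_{m'})+o(n)}$, uniformly over pairs. By (28), $U\ge e^{-n(E_0-R)-o(n)}$. Theorem 1 then shows that $E(R,P)=E_0-R$.

*Step 4: comparison with (1).* For a density operator $F$, let $\mu_x(s)=\log\operatorname{Tr}S_x^{1-s}F^s$. Let $g_1=-2\sum P(x)\mu_x(1/2)$ and $g_2=-3\sum P(x)\mu_x(2/3)$ be the brackets in (2) for $\rho=1$ and $\rho=2$. Convexity and $\mu_x\le0$ give $g_2\ge g_1\ge E_0$. If $g_1\le2E_0$, then $F$ is within $O(\delta)$ of every $S_x$, and (26) improves this to $g_2\ge(1+c)g_1$. In either case $g_2\ge(1+c)E_0$, taking $c\le 1$. Therefore

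$$E_{\rm sp}^{\rm cc}(R,P)\ge(1+c)E_0-2R>E_0-R\qquad\text{for }R<cE_0 .$$

This completes the proof. ∎

## References

[1] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Inform. Control*, vol. 10, 1967.

[2] M. Dalai, "Lower bounds on the probability of error for classical and classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] M. Dalai and A. Winter, "Constant compositions in the sphere packing bound for classical-quantum channels," arXiv version of September 2015; *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] H.-C. Cheng, M.-H. Hsieh and M. Tomamichel, "Quantum sphere-packing bounds with polynomial prefactors," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[5] J. M. Renes, "Tight lower bound on the error exponent of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

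[6] K. Li and D. Yang, "Reliability function of classical-quantum channels," *Phys. Rev. Lett.*, vol. 134, 010802, 2025.

[7] H.-C. Cheng and P.-C. Liu, "Error exponents for quantum packing problems via an operator layer cake theorem," arXiv:2507.06232.

[8] M. V. Burnashev and A. S. Holevo, "On the reliability function for a quantum communication channel," *Probl. Inf. Transm.*, vol. 34, 1998.

[9] A. S. Holevo, "Reliability function of general classical-quantum channel," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[10] O. Alrabiah and V. Guruswami, "Binary code rate bounds via classical-quantum channels," arXiv:2608.09347.

[11] S. Litsyn, "New upper bounds on error exponents," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[12] A. Barg and A. McGregor, "Distance distribution of binary codes and the error probability of decoding," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] M. V. Burnashev, "On the BSC reliability function: expanding the region where it is known exactly," *Probl. Inf. Transm.*, vol. 51, 2015.

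[14] H. Araki, "On an inequality of Lieb and Thirring," *Lett. Math. Phys.*, vol. 19, 1990.

[15] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, 2009.

[16] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246.

[17] K.-Y. Lee and L. Lami, "Sharp pairwise reduction for quantum hypothesis testing," arXiv:2609.28440.

[18] B. Schumacher, M. Westmoreland and W. K. Wootters, "Limitation on the amount of accessible information in a quantum channel," *Phys. Rev. Lett.*, vol. 76, 1996.

[19] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inform. Control*, vol. 36, 1978.

[20] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, 2004.

[21] R. J. McEliece, E. R. Rodemich, H. Rumsey and L. R. Welch, "New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

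[22] A. Barg and D. Nogin, "Spectral approach to linear programming bounds on codes," *Probl. Inf. Transm.*, vol. 42, 2006.

[23] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.
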